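# The Minimax Rate of Transfer Learning with One-hidden Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are routinely pretrained on a source task and fine-tuned on a few labels from a target task. We determine, up to logarithmic factors, the best accuracy any transfer procedure can reach for ReLU networks with $\ell$ hidden neurons, both layers unknown, and Gaussian features in $\mathbb R^d$. With $n_S$ source samples, $n_T$ target samples and tasks at distance $\Delta$, the minimax excess risk is

$$\min\Big\{\frac{\sigma^2\ell d}{n_T},\ \ \Delta^2+\frac{\sigma^2\ell d}{n_T+\sqrt{n_Sn_T/\tau}+n_S/(\tau\ell)}\Big\},$$

where $\tau$ is an explicit function of the two covariances. The upper bound holds for all nonsingular covariances at bounded signal-to-noise ratio. The lower bound holds for polynomial widths and large enough samples, whenever the extremes of the shift occupy a constant fraction of the directions. Thus even a mild shift makes the source-only risk quadratic in the width, and the two samples together can beat either one alone by a factor $\sqrt\ell$. The rate is attained by freezing the pretrained network and fitting a small adapter. We also show that one extra ReLU at the output makes source samples exponentially less valuable.

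## 1 Introduction

A network trained on one distribution is often deployed on another, where only a few labels are available. Both the features and the labeling function may have changed. Kalan, Fabian, Avestimehr and Soltanolkotabi [1] set up a minimax framework for this problem. They proved lower bounds for linear models and for one-hidden layer networks in which one layer is known. For close tasks, their bounds equal the number of parameters divided by a weighted sum of the two sample sizes. Three questions remain:

*Is a source sample really worth a fixed number of target samples? What is the true rate when the whole network must be learned? Which procedure attains it?*

We answer these questions with no separation or conditioning assumption on the weights. There is no fixed exchange rate between the samples. The risk passes through three regimes, and in the middle one it is governed by the geometric mean of $n_S$ and $n_T$.

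The reason is that many neurons, each too weak to detect from source data, can add up coherently on the target. This inflates the source-only risk by a factor $\ell$. Our main technical result says that such coherent error is always compressible: a few neurons remove most of it, and these can be learned from a few target labels.

**Related work.** For linear regression, Zhang et al. [2] sharpened [1] and matched it with an upper bound. Ge et al. [3] found the source-only rate for regular parametric models under covariate shift. They need nonsingular Fisher information, which does not hold uniformly over networks. Methods based on density ratios, such as [4], lose a factor exponential in $d$ for the shifts considered here. Kalavasis et al. [5] avoid bounded density ratios for low-degree polynomials. For infinitely wide networks of bounded norm, Dong and Ma [6] showed that uniform recovery needs exponentially many samples.

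Hanneke and Kpotufe [7] study when two samples beat the better one alone, using moduli that relate source and target risks. Rates involving a product of the sample sizes are known in nonparametric regression [8, 9], where they arise from regions of low density. To our knowledge, neither such a rate nor the quadratic dependence on width was known for neural networks.

We borrow several ideas. Fitting a simple correction to a source estimate is standard in sparse regression [10, 11]. Lemma 1 is the usual comparison of trace and Hilbert–Schmidt norms for low-rank quantum states, and we were led to it by Vybíral's variant of the Schur product theorem [12]. Sparsification by sampling is due to Maurey (see [13]). Our lower bound adapts the alternating planar network of Diakonikolas et al. [14] and the second-moment argument for estimating the sum of a sparse vector [15].

## 2 Problem Setup

### 2.1 Transfer Learning Model

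Let $\varphi(t)=\max(t,0)$ and $d\ge2$. Write $\mathcal F_m$ for the class of networks

$$f(x)=\sum_{i=1}^m v_i\,\varphi(w_i^Tx),\qquad v_i\in\mathbb R,\quad w_i\in\mathbb R^d,$$

with $\mathcal F_0=\{0\}$. Let $\mathcal F_m(B)$ consist of those having a representation with path norm $\sum_i|v_i|\|w_i\|\le B$.

Source and target features have laws $P=\mathcal N(0,\Sigma_S)$ and $Q=\mathcal N(0,\Sigma_T)$. We scale them so that $0\prec\Sigma_S\preceq I$ and $\alpha I\preceq\Sigma_T\preceq I$ for some $\alpha>0$. We observe $n_S\ge1$ source samples and $n_T\ge0$ target samples, all independent, with labels

$$y_S=f_S(x_S)+\mathcal N(0,\sigma^2),\qquad y_T=f_T(x_T)+\mathcal N(0,\sigma^2).$$

The networks $f_S,f_T\in\mathcal F_\ell(B)$ are unknown. We write $\|\cdot\|_P$ and $\|\cdot\|_Q$ for the two $L^2$ norms.

### 2.2 Minimax Framework

A predictor $\hat f$ has target generalization error $\sigma^2+\|\hat f-f_T\|_Q^2$. This suggests the following distance.

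**Definition 1** (Transfer distance). The distance between the two tasks is $\|f_S-f_T\|_Q$.

For linear models, and for networks with a known first layer, this is exactly the distance of [1]. The minimax excess risk is

$$\mathcal R(\Delta):=\inf_{\hat f}\ \sup_{\substack{f_S,f_T\in\mathcal F_\ell(B)\\ \|f_S-f_T\|_Q\le\Delta}}\mathbb E\|\hat f-f_T\|_Q^2 ,$$

where the infimum is over all estimators. The covariances are fixed, and an estimator may know them.

## 3 Main Results

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_S^{-1/2}\Sigma_T\Sigma_S^{-1/2}$. Note that $\lambda_d\ge\alpha$.

**Definition 2** (Transfer coefficient and effective sample size). Set

$$\tau:=\lambda_1\sqrt{\lambda_1/\lambda_d},\qquad N:=n_S/\tau,\qquad n_*:=n_T+\sqrt{Nn_T}+N/\ell .$$

The lower bound needs the two ends of the spectrum to be distinct and well populated.

**Definition 3** (Regular shift). For $\beta\in(0,1)$, let $\lambda_+$ and $\lambda_-$ be the $\lceil\beta d\rceil$-th largest and smallest eigenvalues. The pair $(\Sigma_S,\Sigma_T)$ is *$\beta$-regular* if

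$$\lambda_+\ge\beta\lambda_1,\qquad \lambda_-\le\lambda_d/\beta,\qquad \lambda_-\le(1-\beta)\lambda_+ .$$

For example, take $\Sigma_S=I$ and multiply the variance of half of the coordinates by any $\epsilon\in(0,0.9]$. This shift is $0.1$-regular, with $\tau=\epsilon^{-1/2}$.

**Theorem 1.** *Let*

$$\Psi:=\min\Big\{\frac{\sigma^2\ell d}{n_T},\ \Delta^2+\frac{\sigma^2\ell d}{n_*}\Big\},\qquad \Psi_0:=\frac{\alpha\min(B,\sigma)^2}{\ell^2},\qquad L:=\log\frac{2e\ell d(n_S+n_T)}{\alpha}.$$

*(a) For all covariances and sample sizes,*

$$\mathcal R(\Delta)\le C(1+B/\sigma)^2L^8\,\Psi,$$

*where $C$ is absolute. One estimator attains this bound knowing only $\ell,B,\sigma$ and $\alpha$.*

*(b) For $\beta\in(0,1)$ and $q\ge1$ there are $c,\ell_0>0$, depending only on $\beta$ and $q$, such that for every $\beta$-regular pair and $\ell_0\le\ell\le d^q$,*

$$\mathcal R(\Delta)\ge c\min\{\Psi,\Psi_0\}.$$

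The threshold $\Psi_0$ does not depend on the sample sizes. So for $B=O(\sigma)$ the bounds match up to logarithms as soon as $\Psi\le\Psi_0$. If $\Delta^2\ge\sigma^2\ell d/n_T$, the source does not improve the rate. For close tasks there are three regimes.

- **Few source samples** ($N\le n_T$). The rate is $\sigma^2\ell d/n_T$, as with target data alone.

- **Intermediate regime** ($n_T\le N\le\ell^2n_T$). The rate is $\sigma^2\ell d\sqrt{\tau/(n_Sn_T)}$. It is attained by adding about $\ell\sqrt{n_T/N}$ neurons to the pretrained network. At $N=\ell n_T$, either sample alone gives $\sigma^2\ell d/n_T$, while together they give $\sigma^2\sqrt\ell\,d/n_T$.

- **Few target samples** ($N\ge\ell^2n_T$). The rate is $\sigma^2\tau\ell^2d/n_S$. This is $\ell$ times what parameter counting suggests, even if no variance changes by more than ten percent.

The upper bound comes from the following deterministic statement, applied to the error of the pretrained network. It does not involve the dimension.

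**Theorem 2** (Compression). *There is an absolute constant $C$ such that for all $h\in\mathcal F_m(B)$, all $L\ge\log(em)$ and all integers $r\ge0$,*

$$\inf_{g\in\mathcal F_r}\|h-g\|_Q^2\le\frac{C\tau}{r+1}\Big(L^5m\|h\|_P^2+e^{-2L}B^2\Big).$$

For $r=0$, this says that the shift inflates squared error by at most about $\tau m$. That factor is attained (Section 5.6). Hence a comparison of source and target errors alone cannot give the intermediate regime, which needs $r>0$.

Polynomial transfer is special to one hidden layer.

**Theorem 3** (One more layer). *Under the assumptions of Theorem 1(b), replace $\mathcal F_\ell(B)$ by $\{\varphi\circ f:f\in\mathcal F_\ell(B)\}$. Even for $\Delta=0$, the minimax excess risk is at least*

$$c\min\Big\{\frac{\sigma^2\ell d}{n_T+e^{-c\min(\ell,d)}\,n_S/\lambda_1},\ \Psi_0\Big\}.$$

Some condition like regularity is needed for the lower bounds. If $\Sigma_T=\lambda_1\Sigma_S$, homogeneity gives $\|h\|_Q^2=\lambda_1\|h\|_P^2$, and width costs nothing extra. We do not determine the exact rate for irregular spectra or the sharp dependence on $B/\sigma$. We also make no claim that the estimator runs in polynomial time.

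## 4 Proof outline and proofs of Theorems 1 and 2

This section derives Theorems 1 and 2 from five lemmas, which are proved in the Appendix. Constants $c,C$ may change from line to line. They are absolute in the upper bounds and depend on $\beta,q$ in the lower bounds.

### 4.1 Compression

We attach an auxiliary statistical experiment to each neuron. Let $\gamma=\mathcal N(0,I_d)$. For a unit vector $w$, let $\mathbb E_w$ denote expectation when $z_1,z_2,\dots$ are i.i.d. with density $(w^Tz)^2$ relative to $\gamma$. Fix unit vectors $w_1,\dots,w_m$ and reals $v_1,\dots,v_m$, and put

$$S_k:=\sum_{i,j}v_iv_j(w_i^Tw_j)^{2k}\ge0 .$$

**Lemma 1.** *Every bounded function $\psi(z_1,\dots,z_k)$ satisfies $\big|\sum_iv_i\mathbb E_{w_i}\psi\big|\le\|\psi\|_\infty\sqrt{mS_k}$.*

A function of $w_i$ with smoothness $3/2$ can be estimated from $k$ auxiliary samples by a telescoping sum whose last term has size about $k^{-3/4}$. The source norm controls $\sqrt{S_k}$, on average over $k$, with a loss of $k^{3/4}$. The two powers cancel, which gives the next lemma.

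**Lemma 2.** *Let $\zeta:\mathbb S^{d-1}\to\mathbb R^d$ be odd, and suppose that for all $w,w'$,*

$$\|\zeta(w)\|\le1,\qquad\|\zeta(w)-\zeta(w')\|\le\|w-w'\|^{1/2},\qquad|w^T(\zeta(w)-\zeta(w'))|\le\|w-w'\|^{3/2}.$$

*Then for $L\ge\log(em)$,*

$$\Big|\sum_iv_i\,w_i^T\zeta(w_i)\Big|\le CL^{9/4}\sqrt m\,\Big\|\sum_iv_i|w_i^Tx|\Big\|_\gamma+Ce^{-L}\sum_i|v_i| .$$

**Proof of Theorem 2.** Change coordinates so that $P=\gamma$ and $Q=\mathcal N(0,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_i)$. Since $\Sigma_S\preceq I$, this does not increase path norms. So $h=\sum_iv_i\varphi(w_i^Tx)$ with unit $w_i$ and $\sum_i|v_i|\le B$.

Let $s_w=\mathrm{sign}(w^Tx)$. We claim that for unit $w,w'$ and any $u$,

$$\|(s_w-s_{w'})\,u^Tx\|_Q^2\le8\tau\|u\|^2\|w-w'\| .\tag{4.1}$$

Write $x=\Lambda^{1/2}z$ with $z\sim\gamma$. The angle between $\Lambda^{1/2}w$ and $\Lambda^{1/2}w'$ is at most $\pi\sqrt{\lambda_1/\lambda_d}\,\|w-w'\|$. Hence $s_w\ne s_{w'}$ with probability at most $\sqrt{\lambda_1/\lambda_d}\,\|w-w'\|$. This event depends only on the direction of the projection of $z$ onto a plane. Given that direction, $(u^Tx)^2$ has mean at most $2\lambda_1\|u\|^2$. This proves (4.1).

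When $s_w\ne s_{w'}$ we have $|w^Tx|\le|(w-w')^Tx|$. Together with $\lambda_1\le\tau$, this gives

$$\|(s_w-s_{w'})\,w^Tx\|_Q^2\le8\tau\|w-w'\|^3,\qquad\|s_w\,u^Tx\|_Q^2\le\tau\|u\|^2.\tag{4.2}$$

The function $\mathbf 1\{w^Tx>0\}u^Tx$ is the $L^2(Q)$ limit of $[\varphi((w+\epsilon u)^Tx)-\varphi(w^Tx)]/\epsilon$. So all functions in (4.1) and (4.2) lie in the closure of $\mathcal F_4$.

Let $\mathcal A=\{g\in\mathcal F_4:\|g\|_Q\le1\}$. Take any $\xi\in L^2(Q)$ with $\langle\xi,g\rangle_Q\le1$ on $\mathcal A$. Then $|\langle\xi,g\rangle_Q|\le\|g\|_Q$ on the closure of $\mathcal F_4$. By (4.1) and (4.2), the map

$$\zeta(w):=(8\tau)^{-1/2}\,\mathbb E_Q[\xi\,s_w\,x]$$

satisfies the hypotheses of Lemma 2. Also $w^T\zeta(w)=(8\tau)^{-1/2}\langle\xi,|w^Tx|\rangle_Q$.

Split $h=h_0+h_1$, where $h_0=\frac12\sum_iv_i|w_i^Tx|$ and $h_1$ is linear. These are orthogonal under $P$. Since $h_1\in\mathcal F_2$, we have $\langle\xi,h_1\rangle_Q\le\|h_1\|_Q\le\sqrt\tau\|h\|_P$. Applying Lemma 2 to $h_0$ gives

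$$\langle\xi,h\rangle_Q\le K:=C\sqrt\tau\big(L^{9/4}\sqrt m\|h\|_P+e^{-L}B\big).$$

By the bipolar theorem, $h$ lies in the closed convex hull of $K\mathcal A$. In particular $\|h\|_Q\le K$, which settles $r\le3$. Any convex combination of elements of $K\mathcal A$ is approximated, with mean squared error at most $K^2/j$, by the average of $j$ independent draws from it. That average lies in $\mathcal F_{4j}$. For $r\ge4$, take $j=\lfloor r/4\rfloor\ge(r+1)/8$. ∎

### 4.2 The upper bound

Let $C_0,C_1$ be large absolute constants. Put $M=C_0(B+\sigma)\sqrt L$ and $\eta=C_1M^2L^2d/n_T$. Let $[\,\cdot\,]$ denote clipping to $[-M,M]$, and clip all labels. The estimator has two steps.

1. **Pretrain.** Choose $\hat f_S\in\mathcal F_\ell(B)$ so that $[\hat f_S]$ minimizes the mean squared source loss, up to $M^2/n_S$.

2. **Adapt.** Choose $\hat r\in\{0,\dots,2\ell\}$ and $\hat g\in\mathcal F_{\hat r}$ to minimize, up to $\eta$, the mean squared target loss of $[\hat f_S+\hat g]$ plus $3\hat r\eta$. If $n_T=0$, take $\hat r=0$.

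The output is $\hat f=[\hat f_S+\hat g]$.

**Lemma 3.** *We have $\mathbb E\|\hat f_S-f_S\|_P^2\le CM^2L^2\ell d/n_S$. Moreover, for $0\le r\le2\ell$, with the convention $0/0=0$,*

$$\mathbb E\|\hat f-f_T\|_Q^2\le C\Big(\mathbb E\inf_{g\in\mathcal F_r}\|f_T-\hat f_S-g\|_Q^2+\frac{M^2L^2rd}{n_T}+M^2e^{-L}\Big).$$

**Proof of Theorem 1(a).** Since $\tau\ge\alpha$, we have $e^{-L}\le1/n_*$, so the last term in Lemma 3 is negligible.

For $r=2\ell$ the infimum vanishes, and the risk is at most $CM^2L^2\ell d/n_T$. If $n_T>N$, then $n_*\le3n_T$ and we are done.

Suppose $n_T\le N$. Apply Theorem 2 to $f_S-\hat f_S\in\mathcal F_{2\ell}(2B)$ and use both parts of Lemma 3:

$$\mathbb E\|\hat f-f_T\|_Q^2\le C\Delta^2+CM^2L^7d\Big(\frac{\ell^2}{N(r+1)}+\frac r{n_T}\Big)+\frac{CM^2}{n_*}.$$

Take $r=\lfloor\ell\sqrt{n_T/N}\rfloor$. Using $r\le r^2$, each term in the parentheses is at most

$$\min\Big\{\frac{\ell^2}N,\frac{\ell}{\sqrt{Nn_T}}\Big\}\le\frac{3\ell}{n_*}.$$

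Since $M^2=C_0^2(B+\sigma)^2L$, the two choices of $r$ together give the claim. ∎

### 4.3 The lower bound

Assume the conditions of Theorem 1(b). The first of the next two lemmas is a packing argument in the spirit of [1].

**Lemma 4.** $\mathcal R(\Delta)\ge c\min\{\sigma^2\ell d/n_T,\ \Delta^2,\ \Psi_0\}$.

**Lemma 5.** $\mathcal R(0)\ge c\min\{\sigma^2\ell d/n_*,\ \Psi_0\}$.

For Lemma 5 we divide the neurons into groups of size about $m$. Each group encodes a hidden direction. On the source, its members are nearly orthogonal and are masked by noise. On the target, they add up to a function of the hidden direction. The choice $m\approx\sqrt{N/n_T}$ hides that direction from both samples at the largest possible amplitude.

**Proof of Theorem 1(b).** We have $\mathcal R(\Delta)\ge\mathcal R(0)$ and $\Psi\le\min\{\sigma^2\ell d/n_T,\Delta^2\}+\sigma^2\ell d/n_*$. Now combine Lemmas 4 and 5. ∎

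## References

[1] S. M. M. Kalan, Z. Fabian, A. S. Avestimehr, M. Soltanolkotabi. Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks. NeurIPS, 2020.

[2] X. Zhang, J. Blanchet, S. Ghosh, M. S. Squillante. A class of geometric structures in transfer learning: minimax bounds and optimality. AISTATS, 2022.

[3] J. Ge, S. Tang, J. Fan, C. Ma, C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. ICLR, 2024.

[4] C. Ma, R. Pathak, M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. Ann. Statist., 2023.

[5] A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963.

[6] K. Dong, T. Ma. Toward $L_\infty$-recovery of nonlinear functions: a polynomial sample complexity bound for Gaussian random fields. arXiv:2305.00322.

[7] S. Hanneke, S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

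[8] J. Schmidt-Hieber, P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. Bernoulli, 2024.

[9] P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

[10] H. Bastani. Predicting with proxies: transfer learning in high dimension. Management Science, 2021.

[11] S. Li, T. T. Cai, H. Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. J. R. Stat. Soc. B, 2022.

[12] J. Vybíral. A variant of Schur's product theorem and its applications. Adv. Math., 2020.

[13] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory, 1993.

[14] I. Diakonikolas, D. M. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.

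[15] O. Collier, L. Comminges, A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. Ann. Statist., 2017.

[16] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[17] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

## 5 Appendix

### 5.1 Bounding Signed Mixtures (Proof of Lemma 1)

Let $a_i=\prod_{t\le k}w_i^Tz_t\in L^2(\gamma^{\otimes k})$, so that $\langle a_i,a_j\rangle=(w_i^Tw_j)^k$. The symmetric operator $\sum_iv_i\,a_i\otimes a_i$ has rank at most $m$ and squared Hilbert–Schmidt norm $S_k$. Write it as $\sum_j\mu_j\,e_j\otimes e_j$, with orthonormal $e_j$ in the span of the $a_i$.

The two kernels are polynomials, so they agree everywhere. On the diagonal this reads $\sum_iv_ia_i^2=\sum_j\mu_je_j^2$. Since $a_i^2$ is the density of $(z_1,\dots,z_k)$ under $\mathbb E_{w_i}$,

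$$\Big|\sum_iv_i\mathbb E_{w_i}\psi\Big|=\Big|\sum_j\mu_j\int\psi\,e_j^2\,d\gamma^{\otimes k}\Big|\le\|\psi\|_\infty\sum_j|\mu_j|\le\|\psi\|_\infty\sqrt{mS_k}.\qquad∎$$

### 5.2 Estimating a Neuron at Every Scale (Proof of Lemma 2)

Put $F(w)=w^T\zeta(w)$ and $A_u=u\,\zeta(u)^T$. Both are even. Let $D(u,w)=\min(\|u-w\|,\|u+w\|)$, which obeys the triangle inequality. We have the identity

$$w^TA_uw-F(w)=(w^Tu-1)\,w^T\zeta(u)+w^T(\zeta(u)-\zeta(w)).$$

Choosing the sign of $u$ so that $\|u-w\|=D(u,w)$, the hypotheses give

$$\|A_u\|_F\le1,\qquad\|A_u-A_w\|_F\le3D(u,w)^{1/2},\qquad|w^TA_uw-F(w)|\le2D(u,w)^{3/2}.\tag{5.1}$$

Below, $w$ is any one of $w_1,\dots,w_m$, and probabilities refer to $\mathbb E_w$. The statistics we build do not depend on which one it is.

*Step 1: locating $w$.* For unit $u$ and $z\sim\gamma$, the variables $(u-w)^Tz$ and $(u+w)^Tz$ are independent, each with variance at least $D(u,w)^2$. For independent standard normals, $\mathbb E\min(Z_1^2,Z_2^2)=1-2/\pi>1/3$. So the Hellinger affinity satisfies

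$$\int|u^Tz||w^Tz|\,d\gamma=1-\tfrac12\int\min_\pm\big((u\pm w)^Tz\big)^2d\gamma\le e^{-D(u,w)^2/6}.$$

Let $\hat w_n$ maximize the likelihood of $z_1,\dots,z_n$ over $\{w_1,\dots,w_m\}$. The probability that $\hat w_n=u$ is at most the $n$-th power of this affinity. By a union bound,

$$D(\hat w_n,w)\le\sqrt{30L/n}\quad\text{with probability at least }1-e^{-4L}.\tag{5.2}$$

*Step 2: small increments.* Let $H_1=A_{\hat w_1}$, and $H_n=A_{\hat w_n}-A_{\hat w_{n/2}}$ for $n=2,4,8,\dots$. By (5.1) and (5.2), with probability at least $1-2e^{-4L}$,

$$|w^TH_nw|\le C(L/n)^{3/4},\qquad\|H_n\|_F\le C(L/n)^{1/4}.$$

Using fresh samples, define

$$Z_n=\frac1{2n}\sum_{t=n+1}^{2n}\big(z_t^TH_nz_t-\mathrm{tr}\,H_n\big).$$

Since $\mathbb E_w[zz^T]=I+2ww^T$, the mean of $Z_n$ given $z_1,\dots,z_n$ is $w^TH_nw$. The vectors $z_t$ are sub-Gaussian with an absolute constant, and $H_n$ has rank at most two. So each summand has conditional sub-exponential norm at most $C\|H_n\|_F$. It follows that $\mathbb E_wZ_n^2\le C$. By Bernstein's inequality,

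$$|Z_n-w^TH_nw|\le C\|H_n\|_F\,L/\sqrt n$$

with probability at least $1-e^{-4L}$. Altogether, $|Z_n|\le C_2L^{5/4}n^{-3/4}$ with probability at least $1-3e^{-4L}$, for an absolute constant $C_2$.

Let $\psi_n=Z_n\mathbf 1\{|Z_n|\le C_2L^{5/4}n^{-3/4}\}$. By Cauchy–Schwarz,

$$|\mathbb E_w\psi_n-\mathbb E_w[w^TH_nw]|\le Ce^{-2L}.$$

Let $\bar n$ be the first power of two above $e^{3L}$, and sum over the $O(L)$ powers of two up to $\bar n$. The $H_n$ telescope to $A_{\hat w_{\bar n}}$. Using (5.1) and (5.2) once more,

$$\Big|F(w_i)-\sum_n\mathbb E_{w_i}\psi_n\Big|\le Ce^{-L}\quad\text{for every }i.\tag{5.3}$$

*Step 3: using the source norm.* Let $h=\sum_iv_i|w_i^Tx|$. For unit $u,u'$ with $\rho=u^Tu'$,

$$\int|u^Tx||u'^Tx|\,d\gamma=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$

This even function of $\rho$ is positive at $0$ and has second derivative $\frac2\pi(1-\rho^2)^{-1/2}$. So for $k\ge1$ its coefficient of $\rho^{2k}$ is at least $ck^{-5/2}$, and

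$$\sum_{k\ge1}k^{-5/2}S_k\le C\|h\|_\gamma^2 .$$

For each $n$, some $k\in[2n,3n]$ therefore has $S_k\le Cn^{3/2}\|h\|_\gamma^2$. View $\psi_n$ as a function of $z_1,\dots,z_k$. Lemma 1 gives

$$\Big|\sum_iv_i\mathbb E_{w_i}\psi_n\Big|\le CL^{5/4}\sqrt m\,\|h\|_\gamma .$$

Summing over the $O(L)$ values of $n$ and using (5.3) completes the proof. ∎

### 5.3 Analysis of the Estimator (Proof of Lemma 3)

Consider $n$ i.i.d. samples with labels in $[-M,M]$ and regression function $f^*$. Let $\mathcal E(f)=\|f-f^*\|^2$, and let $\hat{\mathcal E}(f)$ be the empirical squared loss of $f$ minus that of $f^*$. Take a class of $[-M,M]$-valued functions with pseudo-dimension at most $V$, where $V\ge1$. By [16, Theorems 9.4 and 11.4], with probability at least $1-e^{-t}$,

$$\mathcal E(f)\le2\hat{\mathcal E}(f)+CM^2\,\frac{V\log(en)+t}{n}\quad\text{for all }f\text{ in the class}.\tag{5.4}$$

For one fixed such $f$, Bernstein's inequality gives, with the same probability,

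$$\hat{\mathcal E}(f)\le2\mathcal E(f)+CM^2t/n .\tag{5.5}$$

The class $\mathcal F_r$ has pseudo-dimension at most $Crd\log(erd)$ [17]. Adding a fixed function and clipping do not increase it.

The labels and all members of $\mathcal F_\ell(B)$ have sub-Gaussian norm at most $C(B+\sigma)$ in both domains. So for large $C_0$, clipping moves each of them by at most $Me^{-L}$ in $L^2$. In particular, the regression functions of the clipped labels are within $Me^{-L}$ of $f_S$ and $f_T$.

For the first claim, apply (5.4) to $[\hat f_S]$ and (5.5) to $[f_S]$, both with $t=L$. The failure events contribute at most $CM^2e^{-L}\le CM^2/n_S$ to the expectation. This gives the stated bound.

The second claim is immediate if $n_T=0$. Otherwise, condition on the source sample and fix $r$ and $g\in\mathcal F_r$. Write $\mathcal E_g=\mathcal E([\hat f_S+g])$, and define $\hat{\mathcal E}_g$ likewise. Apply (5.4) to each width $j=1,\dots,2\ell$ with $t=L+j$, and apply (5.5) to $g$ with $t=L$. For large $C_1$, with probability at least $1-2e^{-L}$,

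$$\mathcal E_{\hat g}\le2\hat{\mathcal E}_{\hat g}+\max(\hat r,1)\eta,\qquad\hat{\mathcal E}_g\le2\mathcal E_g+\eta .$$

By construction, $\hat{\mathcal E}_{\hat g}\le\hat{\mathcal E}_g+(3r-3\hat r+1)\eta$. Hence

$$\mathcal E_{\hat g}\le4\mathcal E_g+\big(6r+4+\max(\hat r,1)-6\hat r\big)\eta .$$

The bracket is at most $11r$ unless $r=\hat r=0$, and in that case $\hat g=g$. So in all cases $\mathcal E_{\hat g}\le4\mathcal E_g+11r\eta$.

Clipping cannot increase the distance to $f^*$, and $\|f^*-f_T\|_Q\le Me^{-L}$. The failure event contributes at most $CM^2e^{-L}$. To finish, take the expectation over the target sample, then the infimum over $g$, and then the expectation over the source sample. ∎

### 5.4 Tools for the Lower Bounds

Rescale the labels so that $\sigma=1$. Choose coordinates with $P=\mathcal N(0,I)$ and $Q=\mathcal N(0,\mathrm{diag}(\lambda_i))$. A linear form with $Q$-variance $v$ has weight norm at most $\sqrt{v/\alpha}$ in the original coordinates. We use this to check path norms.

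Let $p=\lfloor\beta d/2\rfloor$ and $J=\lceil4q\rceil+8$. For large $\ell_0$, the number $p$ is large and $\ell\le p^{q+1}$. Fix four disjoint sets of $p$ coordinates: $I_1,I_2$ with eigenvalues at least $\lambda_+$, and $I_3,I_4$ with eigenvalues at most $\lambda_-$.

**Random directions.** Let $\mathbb H=\{\pm p^{-1/2}\}^p$. Call $U=(u_1,\dots,u_m)\in\mathbb H^m$ *spread* if $|u_i^Tu_j|\le p^{-1/4}$ for all $i\ne j$. Define the overlap

$$\mathcal O(U,U')=\sum_{i,j}(u_i^Tu_j')^{2J}.$$

**Lemma 6.** *Let $1\le m\le\ell$, let $U\in\mathbb H^m$ be spread, and let $U'$ be uniform on $\mathbb H^m$. Then $U'$ is spread with probability at least $1-1/(10m)$, and*

$$\mathcal O(U,U)\le2m,\qquad\mathbb E\,\mathcal O(U',U')\le3m,\qquad\mathbb E\,e^{p\,\mathcal O(U,U')/16}\le e .$$

*Proof.* By Hoeffding's inequality, $U'$ fails to be spread with probability at most $m^2e^{-\sqrt p/2}\le1/(10m)$.

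The Gram matrix of the tensors $u_i^{\otimes(J-1)}$ has norm at most $1+mp^{-(J-1)/4}\le2$. So $\sum_i(u_i^Ty)^{2J-2}\le2$ for every unit $y$. With $\mu=\max_i|u_i^Ty|$, it follows that

$$X(y):=\sum_i(u_i^Ty)^{2J}\le2\mu^2 .$$

This gives the first inequality. The second follows because $\mathcal O\le m^2$ always.

For the third, let $y$ be uniform on $\mathbb H$. If $\mu\le p^{-1/4}$, then $X\le mp^{-J/2}$. Otherwise,

$$e^{pX/16}\le e^{p\mu^2/8}\le e^{-\sqrt p/8}\sum_ie^{p(u_i^Ty)^2/4},$$

and each summand has mean at most $\sqrt2$. Thus

$$\mathbb Ee^{pX/16}\le\exp(mp^{1-J/2})+\sqrt2\,me^{-\sqrt p/8}\le1+1/m .$$

Finally, $\mathcal O(U,U')$ is a sum of $m$ independent copies of $X$. ∎

**Lemma 7.** *Let $(e_\omega)_{\omega\in\mathbb H}$ be unit vectors in $L^2(Q)$ with $0\le\langle e_\omega,e_{\omega'}\rangle_Q\le(\omega^T\omega')^{2J}$. Let $\Omega$ be uniform on $\mathbb H^r$, where $1\le r\le\ell$, and put $\Phi_\Omega=\sum_je_{\omega_j}$. Suppose the data $\mathcal D$ satisfy $I(\Omega;\mathcal D)\le rp/200$. Then for every estimator $\hat\Phi$, with probability at least $1/2$, the tuple $\Omega$ is spread and $\|\hat\Phi-\Phi_\Omega\|_Q^2\ge r/4$.*

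*Proof.* For $T\in L^2(Q)$, let $\mathcal S_T$ be the set of spread $\Omega$ with $\|T-\Phi_\Omega\|_Q^2<r/4$. Always $\|\Phi_\Omega\|_Q^2\ge r$. So any two members of $\mathcal S_T$ satisfy

$$\mathcal O(\Omega,\Omega')\ge\langle\Phi_\Omega,\Phi_{\Omega'}\rangle_Q>r/2 .$$

By Lemma 6 and Markov's inequality, $\mathcal S_T$ has uniform measure at most $e^{1-rp/32}$. Apply data processing to the event $\{\Omega\in\mathcal S_{\hat\Phi}\}$, comparing the joint law with the product of its marginals. This is Fano's argument, and it gives

$$\Pr(\Omega\in\mathcal S_{\hat\Phi})\le\frac{I(\Omega;\mathcal D)+\log2}{rp/32-1}\le\frac14 .$$

Since $\Omega$ is spread with probability at least $9/10$, the claim follows. ∎

**A building block.** With $\theta_j=\pi j/(2J)$, define

$$G(s,t,t')=\sum_{j=0}^{2J-1}(-1)^j\,\varphi\big(|t\cos\theta_j+t'\sin\theta_j|-|s|\big).$$

We have $\varphi(|z|-|s|)=\varphi(s+z)+\varphi(s-z)-2\varphi(s)$, and the terms $\varphi(s)$ cancel in the alternating sum. So $G$ is a one-hidden layer network with $4J$ neurons.

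Rotating $(t,t')$ by $\pi/(2J)$ changes the sign of $G$. Its angular frequencies are therefore odd multiples of $2J$. So for each $s$, the function $G(s,\cdot,\cdot)$ is even, and under a centered isotropic Gaussian it is orthogonal to all polynomials of degree below $2J$.

Let $(t,t')$ and $(\bar t,\bar t')$ be jointly Gaussian, with the same centered isotropic law and cross-correlation matrix $\rho I$. Let $s$ be independent of them. The Hermite expansion gives

$$0\le\mathbb E\big[G(s,t,t')\,G(s,\bar t,\bar t')\big]\le\rho^{2J}\,\mathbb E\,G(s,t,t')^2 .\tag{5.6}$$

In the constructions below, $c_1$ is a sufficiently small constant.

### 5.5 Lower Bound from the Transfer Distance (Proof of Lemma 4)

Let $\tilde x_i=x_i/\sqrt{\lambda_i}$, so that $\tilde x$ is standard Gaussian under $Q$. Put $r=\lfloor\ell/(8J)\rfloor$. For $\Omega\in\mathbb H^r$ define

$$f_\Omega=A\sum_{j\le r}G\big(0,\ \omega_j^T\tilde x_{I_1},\ \omega_j^T\tilde x_{I_2}\big).\tag{5.7}$$

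Each block $G$ here has the same $Q$-norm $\delta$, which depends only on $J$. It is positive because the terms of $G(0,\cdot,\cdot)$ have kinks on distinct lines. By (5.6), $f_\Omega=A\delta\,\Phi_\Omega$ with $\Phi_\Omega$ as in Lemma 7.

Take $f_S=0$, $f_T=f_\Omega$ and

$$A^2=c_1\min\{p/n_T,\ \Delta^2/r,\ \Psi_0/r\}.$$

The width is at most $\ell/2$, and the path norm is at most $CrA/\sqrt\alpha\le B$. For spread $\Omega$, Lemma 6 gives $\|f_\Omega\|_Q^2\le2\delta^2rA^2\le\Delta^2$. So every spread $\Omega$ gives an admissible pair of tasks.

For uniform $\Omega$, comparison with pure-noise labels gives

$$I(\Omega;\mathcal D)\le\tfrac12n_T\,\mathbb E\|f_\Omega\|_Q^2\le Cc_1rp\le rp/200 .$$

Lemma 7 now yields $\mathcal R(\Delta)\ge\delta^2rA^2/8$, which is the claim. ∎

### 5.6 Lower Bound from the Covariate Shift (Proof of Lemma 5)

*Step 1: construction.* Let $b$ and $\nu b$ be the means of the eigenvalues over $I_1$ and $I_3$. Let $a$ be their harmonic mean over $I_4$. Regularity gives

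$$\nu\le1-\beta,\qquad\sqrt a\,b^{-3/2}\le\beta^{-2}/\tau,\qquad b\ge\alpha .$$

For $\omega,u\in\mathbb H$, put

$$G_{\omega,u}=G\big(\omega^T\tilde x_{I_4},\ u^Tx_{I_1}/\sqrt b,\ u^Tx_{I_3}/\sqrt b\big).$$

The three arguments are independent centered Gaussians. Their variances are $(1/a,1/b,1/b)$ under $P$ and $(1,1,\nu)$ under $Q$. Thus the last two are isotropic on the source but not on the target.

Let $m_0=\lfloor\ell/(4J)\rfloor$. Set

$$m=\min\big\{m_0,\lceil\sqrt{N/n_T}\,\rceil\big\},\qquad r=\lfloor m_0/m\rfloor,\qquad A^2=c_1\min\Big\{\frac p{n_T},\frac{pm^2}N,\frac{\Psi_0}r\Big\},$$

with $m=m_0$ if $n_T=0$. Draw $\Omega$ uniformly from $\mathbb H^r$. Independently, draw $U_1,\dots,U_r$ i.i.d. uniformly from the spread $m$-tuples. Define

$$f_{\omega,U}=\frac Am\sum_{i\le m}G_{\omega,u_i},\qquad f_S=f_T=f=\sum_{j\le r}f_{\omega_j,U_j}.$$

The width is at most $4Jmr\le\ell$, and the path norm is at most $CrA/\sqrt\alpha\le B$. Also $m^2A^2\le c_1\alpha\le c_1b$.

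*Step 2: one group is hidden on the source.* With $R=\sqrt{t^2+t'^2}$, we have $|G|\le2JR\,\mathbf 1\{|s|\le R\}$. Under $P$, the event $|s|\le R$ has probability at most $\sqrt a\,R$ given $R$. Let $\Theta(y)=y^4e^{y^2}$. Since $A^2\le c_1b$, integrating over $R$ gives

$$\|G_{\omega,u}\|_P^2\le\frac C\tau,\qquad\mathbb E_P\,\Theta(AG_{\omega,u})\le\frac{CA^4}{\tau b}.$$

Fix $\omega$, and write $g=f_{\omega,U}$ and $g'=f_{\omega,U'}$. By (5.6),

$$\langle g,g'\rangle_P\le\frac{CA^2}{\tau m^2}\,\mathcal O(U,U').\tag{5.8}$$

The function $\Theta$ is convex, so $\mathbb E_P\Theta(g)\le CA^4/(\tau b)$, and likewise for $g'$. From $e^y\le1+y+y^2e^{|y|}$ we get $e^{gg'}\le1+gg'+\sqrt{\Theta(g)\Theta(g')}$. Therefore

$$\big(\mathbb E_Pe^{gg'}\big)^{n_S}\le\exp\Big(\frac{CNA^2}{m^2}\mathcal O(U,U')+\frac{CNA^4}b\Big)\le\exp\Big(\frac p{16}\mathcal O(U,U')+Cc_1p\Big).$$

The last step uses $NA^2\le c_1pm^2$ and $m^2A^2\le c_1b$.

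Consider the law of a source sample generated by $f_{\omega,U}$, averaged over $U$. Let $\chi^2$ be its chi-square divergence from the law with pure-noise labels. Then $1+\chi^2$ is the mean of the left side above over independent $U,U'$. The law of $U'$ has density at most $2$ relative to the uniform law on $\mathbb H^m$. By Lemma 6, the corresponding KL divergence is at most

$$\log(1+\chi^2)\le\log(2e)+Cc_1p .\tag{5.9}$$

*Step 3: information in both samples.* By the triangle inequality, $\|f_{\omega,U}\|_Q\le CA$. So for each $U$, a target sample generated by $f_{\omega,U}$ has KL divergence at most $Cn_TA^2\le Cc_1p$ from pure noise. By convexity, the same bound holds for the conditional law of the target sample given the source sample. The chain rule and (5.9) show that the two samples from a single group carry at most $2+Cc_1p$ nats about $\omega$.

Once all other groups are known, they can be subtracted from the labels. Since the groups are independent,

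$$I(\Omega;\mathcal D)\le\sum_{j\le r}I\big(\omega_j;\mathcal D\mid(\omega_i,U_i)_{i\ne j}\big)\le r(2+Cc_1p)\le rp/200 .$$

*Step 4: the hidden directions matter on the target.* Under $Q$, the conditional mean of $G_{\omega,u}$ given $x_{I_4}$ does not depend on $u$. It equals $\Gamma_\nu(\omega^T\tilde x_{I_4})$, where for standard normal $Z$,

$$\Gamma_\nu(s)=\sum_{j=0}^{2J-1}(-1)^j\,\mathbb E\,\varphi(\sigma_j|Z|-|s|),\qquad\sigma_j^2=\cos^2\theta_j+\nu\sin^2\theta_j .$$

Here $\sigma_0=1$ and $\sigma_j<1$ for $j\ge1$, so the term $j=0$ dominates as $s\to\infty$. Thus $\Gamma_\nu$ is eventually positive and tends to zero. In particular, it is not a polynomial.

Let $\bar\Gamma_\nu$ be its Hermite component of degrees at least $2J$, and let $\delta_\nu>0$ be the norm of that component. By continuity and compactness, $\delta_\nu\ge c$ for all $\nu\in[0,1-\beta]$. Since $\Gamma_\nu$ is even, the functions $e_\omega=\bar\Gamma_\nu(\omega^T\tilde x_{I_4})/\delta_\nu$ satisfy the hypothesis of Lemma 7.

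Let $\Pi$ be the orthogonal projection in $L^2(Q)$ onto functions of $x_{I_4}$ with Hermite degrees at least $2J$. Then $\Pi f=A\delta_\nu\Phi_\Omega$, whatever the $U_j$ are. Applying Lemma 7 to $\Pi\hat f/(A\delta_\nu)$ gives $\mathcal R(0)\ge crA^2$.

Finally, $r\ge c\ell/m$, while $mn_T\le n_T+\sqrt{Nn_T}$ and $N/m\le\sqrt{Nn_T}+N/m_0$. Hence

$$rA^2\ge c\min\Big\{\frac{\ell d}{mn_T},\frac{\ell d}{N/m},\Psi_0\Big\}\ge c\min\Big\{\frac{\ell d}{n_*},\Psi_0\Big\}.\qquad∎$$

A single group also shows that the factor $\tau m$ in Theorem 2 is needed. By (5.8), $\|f_{\omega,U}\|_P^2\le CA^2/(\tau m)$, while Step 4 gives $\|f_{\omega,U}\|_Q^2\ge cA^2$.

### 5.7 Proof of Theorem 3 (Networks with one more layer)

We add a gate that is closed on the source and open on the target. Take $r$, $\delta$ and $f_\Omega$ from (5.7), with $A$ to be chosen. Let $p'=\min\{p,\lfloor\ell/8\rfloor\}$, and choose $I_1'\subset I_1$ and $I_3'\subset I_3$ of size $p'$. Define

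$$H=\frac{rA}{\sqrt{p'\lambda_+}}\Big(\sum_{i\in I_1'}|x_i|-(1-\beta)^{-1/4}\sum_{i\in I_3'}|x_i|\Big),\qquad Z_\Omega=f_\Omega+H,$$

and set $f_S=f_T=\varphi(Z_\Omega)$. The network $Z_\Omega$ has width at most $\ell$ and path norm at most $CrA\sqrt{p'/\alpha}$.

In each domain, view $Z_\Omega$ as a function of a standard Gaussian vector. Regularity gives the following for large $\ell_0$.

- Under $Q$, its mean is at least $crA\sqrt{p'}$, and its Lipschitz constant is at most $CrA$.
- Under $P$, its mean is at most $-crA\sqrt{p'/\lambda_+}$, and its Lipschitz constant is at most $CrA/\sqrt{\lambda_+}$.

By Gaussian concentration, both $\|\varphi(Z_\Omega)-Z_\Omega\|_Q^2$ and $\lambda_1\|\varphi(Z_\Omega)\|_P^2$ are at most $Cr^2A^2e^{-cp'}$. Since $r\le\min(\ell,d)^q$ and $p'\ge c\min(\ell,d)$, this is at most $\epsilon A^2$, where $\epsilon=e^{-c\min(\ell,d)}$ with a smaller $c$.

Choose

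$$A^2=c_1\min\Big\{\frac p{n_T+\epsilon n_S/\lambda_1},\ \frac{\Psi_0}r\Big\}.$$

The path norm is then at most $B$. Let $\Omega$ be uniform, and compare with the model whose regression function is $0$ on the source and $H$ on the target. By Lemma 6,

$$I(\Omega;\mathcal D)\le\epsilon A^2n_S/\lambda_1+CrA^2n_T\le rp/200 .$$

Apply Lemma 7 to $(\hat f-H)/(A\delta)$. With probability at least $1/2$,

$$\|\hat f-\varphi(Z_\Omega)\|_Q\ge A\big(\delta\sqrt r/2-\sqrt\epsilon\big)\ge cA\sqrt r .$$

So the minimax risk is at least $crA^2$, which is the stated bound. ∎
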